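# Misclassified Dropout Questionnaires in Trials with Outcomes Missing Not At Random: An Exact Threshold for Generic Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruiz de Villa and Badiella (2025) handle outcomes missing not at random in randomized trials by asking patients how likely they are to drop out in each possible scenario. Their theory takes the answers to be correct. We determine how far this requirement can be relaxed when each true dropout propensity takes finitely many values and is misclassified, independently across questions, by an unknown invertible matrix.

The answer is an inequality of Markov–Hurwitz type between the numbers of grades and the number of arms. When it holds, almost every population has an identified treatment effect and an explicit root-$n$ estimator, however large the error rates. When it fails, almost no population has an identified effect, however small the positive error rates. With a binary outcome, two arms and no recorded intercurrent event, the inequality says that the two propensities have equally many grades. For binary outcomes in two-arm trials, with each event possible in both arms, we also obtain the local minimax rate on both sides of the threshold.

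## 1 Introduction

Randomization protects a clinical trial from confounding, but it does not protect it from dropout. Patients may leave because the treatment fails, because they recover, or because of an intercurrent event such as a side effect. Their readiness to leave also depends on unmeasured characteristics that may predict the outcome. The outcome is then missing not at random (MNAR).

Ruiz de Villa and Badiella (2025), hereafter RB, propose a remedy at the design stage. At enrolment, each patient reports the probability of remaining in the study under each combination of outcome and intercurrent event. Within strata defined by these reports and the event, treatment is independent of missingness given the outcome. This identifies the average treatment effect (ATE) on a binary outcome, provided that treatment and outcome are associated in every stratum.

RB expect the reports to be approximate. They suggest a graded scale and leave the validity of the answers open. The issue matters, because stratifying on an erroneous answer does not give the required independence.

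We study the questionnaire under the standard misclassification model. For event $s$ and outcome $o$, a patient has one of $L_{so}$ true grades and reports a possibly different one. Errors are independent across questions. Neither their distribution nor the dropout probability of any grade is known. If event $s$ can occur in $J_s$ arms, the threshold is

$$
\sum_o L_{so}^2\;\le\;J_s\prod_{s',o}L_{s'o}\qquad\text{for every }s. \tag{1}
$$

Our contributions are the following.

- Under (1), we identify the ATE, the dropout probabilities and the error matrices for almost every population. The error matrices need only be invertible, and no validation sample is used. The outcome may take any finite number of values.
- When (1) fails and the error matrices are positive, we construct, for almost every population, a continuum of trials with the same observed distribution and different ATEs.
- Consider a binary outcome, two arms, events possible in both arms, and error rates at most a small $\varepsilon$. Near almost every population, the minimax error has order $n^{-1/2}$ under (1) and order $n^{-1/2}+\varepsilon$ otherwise. In the second case, the estimator of RB can be improved by at most a constant factor.
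- We show that identification can be lost if the scales are coarser than the true grades, or if the errors have an arbitrary joint structure.

Section 2 reviews earlier work and describes the model. Section 3 states the results, Section 4 gives an exact example, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Dropout questionnaires with errors

### 2.1 Earlier work

A fully observed variable that is independent of missingness given the outcome is called a shadow variable (d'Haultfœuille, 2010). Imai (2009) and Chen et al. (2023) use treatment in this role. Li et al. (2023) show that a mean can be identified even when the full distribution is not. Recent work covers conditional effects (Zuo et al., 2026), longitudinal studies (Díaz, 2026) and weak shadow variables (Bücker, 2026). These results rest on an independence that holds given observed covariates. Here it holds given the unobserved grades, and in general it fails given the answers.

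Leon et al. (2007) adjust for participants' stated intent to attend. Lafférs et al. (2026) use an ordinal proxy of response propensity in a jointly normal model. Park et al. (2026) use proxies when outcomes are missing at random given latent factors. In our setting the outcome affects dropout even given the latent grades.

Recovering an error matrix from eigenvectors is an idea we take from Hu (2008); see also Kuroki and Pearl (2014). Those papers, and Miao et al. (2018), use proxies that each have full rank on the latent classes. Tensor methods use related rank conditions (Kruskal, 1977; Allman et al., 2009). These conditions fail here. With two questions on an $L$-point scale there are $L^2$ latent classes, and each answer has only $L$ values.

Our algebraic tools are castling transforms and generic stabilizers of tensors (Elashvili, 1972; Sato and Kimura, 1977). We use a theorem of Derksen et al. (2022), who applied these tools to maximum likelihood in tensor normal models. For binary outcomes, the quadratic form in (1) is the Tits form of a Kronecker quiver (Kac, 1980). To our knowledge, the identifying equations below and the threshold for the treatment effect are new.

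### 2.2 The trial

The treatment $T\in\{0,\dots,J-1\}$ is randomized, with $J\ge2$ and every arm having positive probability. The outcome $O$ takes $m\ge2$ distinct real values and is observed when $A=1$. The target is

$$\tau=E(O\mid T=1)-E(O\mid T=0).$$

The intercurrent event $S$ is observed and takes finitely many values. The value $s$ can occur in a known set $\mathcal T_s$ of $J_s$ arms, which contains arm 0 or arm 1.

Binary $S$ and $O$ give the S-attributable external scenario of RB. A constant $S$ gives their O-attributable external scenario with no event recorded. We call the latter the *OA design*.

There is one question for each pair $q=(s,o)$. The true grade $G_q$ and the answer $R_q$ take values in $\{1,\dots,L_q\}$. Write $G=(G_q)$ and $R=(R_q)$. For $n$ independent patients we observe $T,R,S,A$ and, if $A=1$, also $O$.

## 3 Estimating treatment effects from misclassified answers

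### 3.1 Assumptions

**Assumption 1 (grades).** The vector $G$ is independent of $T$. The probabilities

$$N_{so}(g,t)=P(G=g,S=s,O=o\mid T=t),\qquad t\in\mathcal T_s,$$

are positive. There are unknown numbers $0<\pi_q(1)<\dots<\pi_q(L_q)<1$ such that

$$P(A=1\mid T,G=g,S=s,O=o)=\pi_{so}(g_{so}).$$

**Assumption 2 (answers).** There are unknown invertible column-stochastic matrices $K_q$ such that

$$P(R=r\mid G=g,T,S,O,A)=\prod_qK_q(r_q,g_q).$$

The number $\pi_{so}(G_{so})$ is the propensity that RB ask the patient to report. Their setting corresponds to $K_q=I$. The grades may depend on each other, and may predict $S$ and $O$, in any way.

The parameter is $(N,\pi,K)$. A quantity is *identified* at a parameter if it has the same value at every parameter with the same observed distribution. "Almost every $N$" refers to Lebesgue measure on the polytope of arrays allowed by Assumption 1.

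### 3.2 Identifying equations

The observed distribution within arms is determined by the arrays

$$Y_{so}(r,t)=P(R=r,S=s,O=o,A=1\mid T=t),\qquad F_s(r,t)=P(R=r,S=s\mid T=t).$$

A matrix attached to question $q$ acts on an array along index $q$ only. Put $\Pi_q=\operatorname{diag}(\pi_q)$ and $\mathbf K=\bigotimes_qK_q$. Then

$$Y_q=\mathbf K\Pi_qN_q,\qquad F_s=\mathbf K\sum_oN_{so}.$$

The matrix $W_q=K_q\Pi_q^{-1}K_q^{-1}$ satisfies $W_qY_q=\mathbf KN_q$, so it acts as an inverse probability weight. Summing over outcomes gives

$$
\sum_oW_{so}Y_{so}=F_s\qquad\text{for every }s. \tag{2}
$$

These equations are linear in the $W_q$, and all their coefficients are observable.

For an array $v$, let $z_s(v)=\sum_g\{v(g,1)-v(g,0)\}$, where $v(g,t)=0$ for $t\notin\mathcal T_s$. The columns of $\mathbf K$ sum to one, so $z_s\mathbf K=z_s$. Hence

$$
\tau=\sum_{s,o}o\,z_s(W_{so}Y_{so}). \tag{3}
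$$

We define $\hat\tau$ by inserting empirical frequencies, solving (2) by least squares and evaluating (3).

For a tuple $X=(X_o)$ of $L_{so}\times L_{so}$ matrices, define

$$B_s(X)=\sum_oX_oN_{so},\qquad \ell_s(X)=\sum_o o\,z_s(X_oN_{so}).$$

The next result, proved in Section 6.1, shows that when the error matrices are positive, (2) identifies $\tau$ whenever any method does.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

1. *If $\ell_s$ vanishes on $\ker B_s$ for every $s$, then $\tau$ is identified, and (3) holds for every solution of (2).*
2. *If every $B_s$ is injective, then $(N,\pi,K)$ is identified, and $\sqrt n(\hat\tau-\tau)$ is asymptotically normal with mean zero.*
3. *If some $\ell_s$ does not vanish on $\ker B_s$, and all $K_q$ have positive entries, then the values of the ATE compatible with the observed distribution contain an open interval around $\tau$.*

### 3.3 The threshold

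Our main result decides which case is typical. The proof is in Sections 6.2 and 6.3.

**Theorem 1.** *Fix the design and let Assumptions 1 and 2 hold. For almost every $N$, the following is true.*

1. *If (1) holds, then for all $\pi$ and $K$ the parameter $(N,\pi,K)$ is identified, and $\sqrt n(\hat\tau-\tau)$ is asymptotically normal with mean zero.*
2. *If (1) fails, then for all $\pi$ and all $K$ with positive entries, $\tau$ is not identified.*

Inequality (1) compares the unknowns and the equations in (2), but counting proves neither part. The system is highly structured, and randomization constrains its coefficients, so it could be singular everywhere. Conversely, an underdetermined system could still determine the single number $\tau$.

Substituting in (1) gives the following cases. "Generically identified" means identified for almost every $N$ and all $\pi,K$.

**Corollary 1.** *Under Assumptions 1 and 2:*

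1. *In the OA design with a binary outcome and two arms, $\tau$ is generically identified if and only if $L_0=L_1$. With three arms, the condition is $\max(L_0/L_1,L_1/L_0)\le(3+\sqrt5)/2$.*
2. *With the four questions of RB and a common number $L\ge2$ of grades, $\tau$ is generically identified, even if the intercurrent event occurs in one arm only.*
3. *In the OA design with two arms and a common number $L\ge2$ of grades, $\tau$ is generically identified for every finite number of outcome values.*

The second case includes one that RB treat by bounds even when the answers are correct. The third goes beyond their restriction to binary outcomes.

In the OA design with all $L_q=1$, (1) reduces to the familiar shadow-variable condition $m\le J$. With three arms and three outcome values, its boundary is Markov's equation $L_0^2+L_1^2+L_2^2=3L_0L_1L_2$. Thus $(1,2,5)$ grades give generic identification and $(1,2,6)$ do not.

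### 3.4 Lower bounds

Let $O\in\{0,1\}$ and $J=2$. The estimator of RB amounts to solving

$$\sum_ou_oY_{so}(r,t)=F_s(r,t),\qquad t=0,1,$$

for two scalar weights in each stratum $(r,s)$, and then reweighting. We call it the *stratified estimator*. The next theorem, proved in Section 6.4, shows how far it can be improved.

**Theorem 2.** *Let $O\in\{0,1\}$, $J=2$, $P(T=1)=1/2$ and $\mathcal T_s=\{0,1\}$ for all $s$. For almost every $N^\circ$ and every $\pi^\circ$, there are a neighbourhood $\mathcal U$ of $(N^\circ,\pi^\circ)$ and $\varepsilon_0>0$ with the following property. Let $\mathcal M_\varepsilon$ consist of the parameters satisfying Assumptions 1 and 2 with $(N,\pi)\in\mathcal U$ and $K_q(g,g)\ge1-\varepsilon$ for all $q,g$. Then, uniformly in $n\ge1$ and $0\le\varepsilon\le\varepsilon_0$,*

$$
\inf_{\tilde\tau}\sup_{\mathcal M_\varepsilon}E|\tilde\tau-\tau|\asymp
\begin{cases}
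n^{-1/2}&\text{if (1) holds},\\
n^{-1/2}+\varepsilon&\text{if (1) fails}.
\end{cases}
$$

*The infimum is over all estimators. After truncation to $[-1,1]$, $\hat\tau$ attains the first rate and the stratified estimator attains the second.*

Neither of the two structural requirements in Assumption 2 can simply be dropped. The proof is in Section 6.5.

**Proposition 2.** *Let Assumption 1 hold.*

1. *Suppose that two distinct questions $(s,o)$ and $(s,o')$ have fewer answer categories than true grades, so that their error matrices are rectangular. For all $N,K$ and almost every $\pi$, the ATE is not identified, even if $K$ and $\pi$ are known.*
2. *In the OA design with a binary outcome, two arms and $L_0=L_1\ge3$, allow $\mathbf K$ to be any invertible column-stochastic matrix on pairs of grades. For every $\pi$, almost every $N$ and every positive $\mathbf K$, the ATE is not identified.*

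### 3.5 Two arms and a binary outcome in practice

Consider the OA design with $J=m=2$ and $L_0=L_1=L$. Write $Y_{o,t}$ for the $L\times L$ matrix $Y_o(\cdot,t)$, with rows indexed by $R_0$ and columns by $R_1$. Define $N_{o,t}$ likewise. Equation (2) becomes the coupled Sylvester system

$$W_0Y_{0,t}+Y_{1,t}W_1^\top=F(\cdot,t),\qquad t=0,1.$$

Such a system has a unique solution exactly when the two polynomials

$$\det(\mu Y_{0,1}-\lambda Y_{0,0}),\qquad\det(\mu Y_{1,1}-\lambda Y_{1,0})\tag{4}$$

have no common zero in $\mathbb C^2\setminus\{0\}$ (Chu, 1987). This criterion involves only the observed distribution. For $L=1$ it says that the observed odds ratio differs from one, which is the condition RB need.

The words "almost every" cannot be removed from Theorem 1. Suppose that $L\ge2$ and that $G_0$ is independent of $(G_1,O)$ in each arm. Taking $X_0$ to be a multiple of $I$ reduces $B_s$ and $\ell_s$ to those of the design with $(1,L)$ grades, where (1) fails.

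The robustness of the odds ratio shown by RB also has a counterpart. Suppose that

$$\operatorname{logit}P(O=1\mid T=t,G=g)=\alpha_0(g_0)+\alpha_1(g_1)+\beta t,$$

so that $\beta$ is the average conditional log-odds ratio. Then $N_{1,t}=e^{\beta t}\operatorname{diag}(e^{\alpha_0})N_{0,t}\operatorname{diag}(e^{\alpha_1})$. Also, $\det Y_{o,t}=\det K_0\det K_1\det\Pi_o\det N_{o,t}$. If these determinants are nonzero, it follows that

$$\beta=\frac1L\log\frac{\det Y_{1,1}\,\det Y_{0,0}}{\det Y_{1,0}\,\det Y_{0,1}}.$$

Dropout and misclassification both cancel. Determinants are used in a similar way in phylogenetics (Steel, 1994).

## 4 An exact example

Take the design of Section 3.5 with $L=2$. Let the four pairs of grades be equally likely, let $\pi_0=\pi_1=(1/4,3/4)$, and let each answer be wrong with probability $1/4$. Set

$$P(O=1\mid T=0,G)=\tfrac14\begin{pmatrix}3&1\\2&1\end{pmatrix},\qquad P(O=1\mid T=1,G)=\tfrac14\begin{pmatrix}1&2\\1&3\end{pmatrix}.$$

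Then $\tau=0$. Treatment affects the outcome for every pair of grades, so the stratified estimator would be consistent with correct answers.

In units of $1/1024$, every entry of $F$ equals 256, and

$$
Y_{0,0}=\begin{pmatrix}45&63\\87&109\end{pmatrix},\quad
Y_{0,1}=\begin{pmatrix}63&45\\101&63\end{pmatrix},\quad
Y_{1,0}=\begin{pmatrix}45&47\\39&45\end{pmatrix},\quad
Y_{1,1}=\begin{pmatrix}39&85\\45&103\end{pmatrix}.
$$

The stratified formula gives effects $-1/10$, $19/90$, $7/2$ and $667/2098$ in the four strata. Their average is about $0.98$. Truncating each arm-specific probability at its worst-case bounds, as RB recommend, changes the third effect to $-14/256$. A bias of about $0.09$ remains.

At $\mu=1$, the polynomials (4) are $-576(\lambda^2-\lambda+1)$ and $192(\lambda^2-5\lambda+1)$. They have full degree and no common root. The unique solution of (2) is

$$W_0=W_1=\begin{pmatrix}13/3&-1\\1&1\end{pmatrix}.$$

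The entries of $Y_{1,t}W_1^\top$ sum to 448 in both arms, so (3) returns $\tau=0$. The eigenvalues $4$ and $4/3$ are the reciprocals of the true probabilities of remaining in the trial.

## 5 Discussion

A dropout questionnaire need not be accurate to be useful. Under independent, invertible misclassification, inequality (1) decides whether it generically identifies the treatment effect. The inequality always holds when every question has the same number $L\ge2$ of true grades.

There are three limitations. First, $L_q$ describes the population as well as the form. An investigator cannot secure (1) merely by printing scales of equal length, as Proposition 2 shows, and continuous propensities are not covered.

Second, a response style shared across questions would violate Assumption 2. Proposition 2 shows that unrestricted dependence can destroy identification, but intermediate error models may be tractable.

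Third, the rates are pointwise or local. The constants can be large when (2) is nearly singular, and we have not assessed performance at typical trial sizes.

## 6 Appendix

### 6.1 Proof of Proposition 1

Every $L_q\times L_q$ matrix can be written uniquely as $W_q'=K_q(I+X_q)\Pi_q^{-1}K_q^{-1}$. Then $W_q'Y_q=\mathbf K(I+X_q)N_q$. Thus $W'$ solves (2) if and only if $(X_{so})_o\in\ker B_s$ for all $s$. The right side of (3), evaluated at $W'$, equals $\tau+\sum_s\ell_s((X_{so})_o)$.

Any parameter with the same observed distribution supplies a solution of (2), and its ATE is given by (3) at that solution. This proves part 1.

If all $B_s$ are injective, (2) determines each $W_q$. Its eigenvalues $1/\pi_q(g)$ are distinct. Its eigenvectors, scaled to sum to one, are the columns of $K_q$. Then $N_q=\mathbf K^{-1}W_qY_q$ is determined too.

The coefficient matrix of (2) has full column rank in this case. Hence $\hat\tau$ is a smooth function of the empirical frequencies near their limit, where it takes the value $\tau$. The delta method completes part 2.

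For part 3, choose $X\in\ker B_s$ with $\ell_s(X)\ne0$. Put $X_q=X_o$ for $q=(s,o)$, and $X_q=0$ for the other questions. Since $\Pi_q^{-1}$ has distinct real eigenvalues, for small real $\delta$ we can write

$$(I+\delta X_q)\Pi_q^{-1}=\Gamma_q(\Pi_q^\delta)^{-1}\Gamma_q^{-1}.$$

Here $\Pi_q^\delta=\Pi_q+O(\delta)$ is real and diagonal, and $\Gamma_q=I+O(\delta)$ is real with columns scaled to sum to one. With $\mathbf\Gamma=\bigotimes_q\Gamma_q$, define

$$N_q^\delta=\mathbf\Gamma^{-1}(I+\delta X_q)N_q,\qquad K_q^\delta=K_q\Gamma_q.\tag{5}$$

The identity $\mathbf\Gamma\Pi_q^\delta\mathbf\Gamma^{-1}=\Pi_q(I+\delta X_q)^{-1}$ shows that every $Y_q$ is unchanged. Since $B_s(X)=0$, every $F_{s'}$ is unchanged.

Let $M$ be the distribution of $G$. In each arm, $\sum_qN_q^\delta(\cdot,t)=\mathbf\Gamma^{-1}M$. This does not depend on $t$ and has total mass one. The matrices $K_q^\delta$ are invertible, with columns summing to one. All strict inequalities persist for small $\delta$. Thus (5), together with $\Pi^\delta$, satisfies Assumptions 1 and 2.

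Finally, $z_{s'}\mathbf\Gamma^{-1}=z_{s'}$ for all $s'$. The new ATE is therefore $\tau+\delta\ell_s(X)$. ∎

### 6.2 Castling

Let $d=(d_1,\dots,d_m)$ and $k$ consist of positive integers, with $m\ge2$. Put

$$V=\bigotimes_{i=1}^m\mathbb R^{d_i},\qquad D(d;k)=k\prod_id_i-\sum_id_i^2.$$

For $Z\in V\otimes\mathbb R^k$, let $\mathcal I(Z)$ be the space of all sums $\sum_iX_iZ$, where $X_i$ is a $d_i\times d_i$ matrix acting on index $i$. Let $\gamma(d;k)$ be the smallest codimension of $\mathcal I(Z)$. This minimum is attained on a dense open set. Projecting away coordinates of $\mathbb R^k$ shows that

$$\gamma(d;k')\le\gamma(d;k)\qquad\text{for }1\le k'\le k.\tag{6}$$

The following lemma is the classical castling transform.

**Lemma 1.** *Let $p_i=k\prod_{j\ne i}d_j$. If $d_i\ge p_i$, then $\gamma(d;k)=0$. If $d_i<p_i$, then replacing $d_i$ by $p_i-d_i$ changes neither $D$ nor $\gamma$.*

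*Proof.* View $Z$ as a $p_i\times d_i$ matrix, which we may take to have full rank. The terms $X_iZ$ give all matrices whose columns lie in the column space of $Z$. This proves the first claim.

If $d_i<p_i$, let the columns of $Z'$ form a basis of the orthogonal complement of that space. The codimension of $\mathcal I(Z)$ equals that of

$$\Big\{Z'^\top\Big(\sum_{j\ne i}X_j\Big)Z\Big\}$$

among the $(p_i-d_i)\times d_i$ matrices. The set of operators $\sum_{j\ne i}X_j$ on $\mathbb R^{p_i}$ is closed under transposition. The description is therefore symmetric in $Z$ and $Z'$, so $\gamma$ is unchanged. So is $D=d_i(p_i-d_i)-\sum_{j\ne i}d_j^2$. ∎

Call $(d;k)$ *reduced* if $2d_i\le p_i$ for all $i$. Call it *exceptional* if, up to the order of the $d_i$, it equals

$$(1,\dots,1,h,h;2)\quad\text{or}\quad(1,\dots,1,2,h,h;1),\qquad h\ge2,$$

where the string of ones may be empty. These two families have $D=-(m-2)$ and $D=-(m+1)$, respectively. In both, $2d_i=p_i$ for some $i$.

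We use the following result of Derksen et al. (2022; Theorem 1.5(4) in the arXiv version).

> If $(d;k)$ is reduced and not exceptional, then every tensor in a nonempty Zariski-open subset of $\mathbb C^{d_1}\otimes\dots\otimes\mathbb C^{d_m}\otimes\mathbb C^k$ has a closed orbit and a finite stabilizer under $\prod_i\mathrm{SL}_{d_i}(\mathbb C)$.

**Lemma 2.** *If $(d;k)$ is reduced and not exceptional, then $\gamma(d;k)=D(d;k)+m-1$.*

*Proof.* Real tensors are Zariski dense, so we can choose a real $Z\ne0$ in that open set. Suppose that $\sum_iX_iZ=0$, and write $X_i=X_i^\circ+x_iI$ with $X_i^\circ$ traceless. For real $u$,

$$\Big(\bigotimes_ie^{uX_i^\circ}\Big)Z=e^{-u\sum_ix_i}Z.$$

The orbit is closed and does not contain zero, so $\sum_ix_i=0$. The stabilizer is finite, so all $X_i^\circ$ vanish. The kernel of $X\mapsto\sum_iX_iZ$ therefore has dimension exactly $m-1$, which gives the formula. ∎

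### 6.3 Proof of Theorem 1

Fix $s$. Let $y_1,\dots,y_m$ be the outcome values, and let $d_1,\dots,d_m$ be the corresponding numbers $L_{so}$. Let $b$ be the product of the remaining $L_q$, and put

$$k=bJ_s,\qquad H_0=V\otimes\mathbb R^b,\qquad H=H_0\otimes\mathbb R^{J_s}=V\otimes\mathbb R^k.$$

Inequality (1) for this $s$ reads $D(d;k)\ge0$.

In Lemmas 3 and 4, $N=(N_1,\dots,N_m)$ ranges over $H^m$, with no positivity constraint, and $B_N(X)=\sum_iX_iN_i$. To account for randomization, define

$$\mathcal C=\Big\{N\in H^m:\ \sum_iN_i\in H_0\otimes\mathbf 1\Big\},$$

where $\mathbf 1$ is the all-ones vector on the arms in $\mathcal T_s$.

We use one perturbation twice. Fix $a\in\mathbb R^m$ with nonzero entries summing to zero. The hyperplane $a^\perp$ then contains the all-ones vector $\mathbf 1_m$. Given a tensor $Z$ and a linear map $\phi$ from $\mathbb R^m$ to the same tensor space, put

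$$N_i^\eta=a_iZ+\eta\,\phi(e_i).$$

For all small $\eta\ne0$,

$$\sum_iN_i^\eta=\eta\,\phi(\mathbf 1_m),\qquad \operatorname{rank}B_{N^\eta}\ge\dim\big(\mathcal I(Z)+\phi(a^\perp)\big).\tag{7}$$

To see the inequality, note that $B_{N^\eta}((x_iI)_i)=\eta\phi(x)$ for $x\in a^\perp$. Hence $B_{N^\eta}$ has the same image as the map $(X,x)\mapsto B_{N^\eta}(X)+\phi(x)$, with $x\in a^\perp$. At $\eta=0$, the image of this map is $\mathcal I(Z)+\phi(a^\perp)$. Rank is lower semicontinuous, which gives (7).

**Lemma 3.** *If $D(d;k)\ge0$, then $B_N$ is injective for some $N\in\mathcal C$.*

*Proof.* First suppose that $m=k=2$. Then $D=-(d_1-d_2)^2$, so $d_1=d_2$. Take $N_i=I\otimes e_i$, which gives an element of $\mathcal C$. The two slices of $B_N(X)$ are $X_1$ and $X_2^\top$, so $B_N$ is injective.

Now suppose that $(m,k)\ne(2,2)$. Whenever $D\ge0$, we have $d_i(p_i-d_i)=D+\sum_{j\ne i}d_j^2>0$. If the tuple is not reduced, Lemma 1 therefore lets us strictly decrease some $d_i$ while preserving $D$ and $\gamma$. Repeating, we reach a reduced tuple. It is not exceptional, because $D\ge0$ and $(m,k)\ne(2,2)$. Lemma 2 gives $\gamma(d;k)=D+m-1$.

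Choose $Z$ attaining this codimension. Then $\mathcal I(Z)$ has dimension $\sum_id_i^2-(m-1)$ and codimension at least $m-1\ge1$. In particular, $H_0\otimes v\not\subset\mathcal I(Z)$ for some $v\ne0$. An invertible matrix acting on the arm index commutes with every $X_i$. After applying such a matrix to $Z$, we may assume that $v=\mathbf 1$.

Choose $h_1,\dots,h_{m-1}\in H$, linearly independent modulo $\mathcal I(Z)$, with $h_1\in H_0\otimes\mathbf 1$. Let $\phi$ send a basis of $a^\perp$ that begins with $\mathbf 1_m$ to $h_1,\dots,h_{m-1}$. By (7), $N^\eta\in\mathcal C$ and $B_{N^\eta}$ has rank $\sum_id_i^2$. ∎

Let $\rho$ be the maximum rank of $B_N$ over $H^m$. For a linear functional $z$ on $H$, define

$$\ell_{N,z}(X)=z\Big(\sum_iy_iX_iN_i\Big),\qquad \Omega_z=\{N\in H^m:\operatorname{rank}(B_N,\ell_{N,z})\ge\rho+1\}.$$

The set $\Omega_z$ is Zariski open. For $N\in\Omega_z$, the functional $\ell_{N,z}$ does not vanish on $\ker B_N$.

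**Lemma 4.** *If $D(d;k)<0$, then $\Omega_{z_s}$ meets $\mathcal C$.*

*Proof.* **Step 1: $\Omega_{z_s}$ is nonempty.** Suppose that it is empty. The functional $z_s$ is a tensor product of functionals on the factors $\mathbb R^{d_1},\dots,\mathbb R^{d_m},\mathbb R^k$. It is nonzero because $\mathcal T_s$ meets $\{0,1\}$.

Let $g$ be a tensor product of invertible matrices $g_1,\dots,g_m,g_0$ on these factors. Substituting $g_iX_ig_i^{-1}$ for $X_i$ shows that $N\in\Omega_{zg}$ if and only if $(gN_i)_i\in\Omega_z$. Such maps act transitively on the nonzero product functionals. Hence $\Omega_z$ is empty for every product functional $z$.

Choose $N$ such that $B_N$ has rank $\rho$ and each $N_i$ has full rank as a $p_i\times d_i$ matrix. Then $\ell_{N,z}$ vanishes on $\ker B_N$ for every product functional $z$. These functionals span the dual of $H$. Therefore

$$(X_i)_i\in\ker B_N\quad\Longrightarrow\quad(y_iX_i)_i\in\ker B_N.$$

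Iterating, $(f(y_i)X_i)_i\in\ker B_N$ for every polynomial $f$. The $y_i$ are distinct, so interpolation gives $X_iN_i=0$ for each $i$.

The $m$ subspaces $\{X_iN_i\}$ thus form a direct sum in $H$. Their dimensions are $\min(d_i^2,\dim H)$. Since $m\ge2$, this forces $\sum_id_i^2\le\dim H$, contradicting $D<0$.

If $J_s=1$, then $\mathcal C=H^m$ and the proof is complete. Otherwise, put $k'=k-b\ge1$ and $H'=H/(H_0\otimes\mathbf 1)\cong V\otimes\mathbb R^{k'}$.

**Step 2: $\gamma(d;k')\le m-2$.** Apply Lemma 1 to $(d;k')$, decreasing a coordinate as long as the tuple is not reduced. Either we find that $\gamma(d;k')=0$, or we reach a reduced tuple $(d^*;k')$ with $d_i^*\le d_i$ for all $i$.

In the latter case, $(d^*;k)$ is reduced with all inequalities strict, because $k>k'$. It is therefore not exceptional. By (6) and Lemma 2,

$$\gamma(d;k')=\gamma(d^*;k')\le\gamma(d^*;k)=D(d^*;k)+m-1.$$

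The claim follows from

$$D(d^*;k)=D(d;k')+b\prod_id_i^*\le D(d;k')+b\prod_id_i=D(d;k)\le-1.$$

**Step 3: imposing randomization.** Choose $Z\in H'$ such that $\mathcal I(Z)$ has codimension at most $m-2$. Since $a^\perp/\langle\mathbf 1_m\rangle$ has dimension $m-2$, there is a map $\phi$ with

$$\phi(\mathbf 1_m)=0,\qquad\mathcal I(Z)+\phi(a^\perp)=H'.$$

Apply (7) in $H'$ and lift the resulting tensors to $H$. This gives $\bar N\in\mathcal C$ such that $B_{\bar N}$ is surjective modulo $H_0\otimes\mathbf 1$.

Consider the map

$$\Psi:\prod_i\mathrm{GL}_{d_i}(\mathbb R)\times\mathcal C\to H^m,\qquad\Psi((g_i)_i,N)=(g_iN_i)_i.$$

Its derivative at $((I)_i,\bar N)$ has image $\mathcal C+\{(X_i\bar N_i)_i\}$. Summing the components identifies $H^m/\mathcal C$ with $H'$, so this derivative is surjective. The image of $\Psi$ therefore contains a nonempty Euclidean open set. It meets $\Omega_{z_s}$, which is dense by Step 1.

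Replacing each $N_i$ by $g_iN_i$ only replaces $X_i$ by $X_ig_i$ in both $B_N$ and $\ell_{N,z}$. Hence $\Psi((g_i)_i,N)\in\Omega_{z_s}$ implies $N\in\Omega_{z_s}$. ∎

*Completion of the proof.* Let $\mathcal N$ be the linear space of real families $(N_{so})$ for which $\sum_{s,o}N_{so}(\cdot,t)$ does not depend on $t$. The arrays of Assumption 1 form a nonempty open subset of the affine hyperplane of $\mathcal N$ on which each arm has mass one.

For each $s$, the projection of $\mathcal N$ on $(N_{so})_o$ contains $\mathcal C$. Indeed, take a block with $\sum_oN_{so}=M\otimes\mathbf 1$. In each arm outside $\mathcal T_s$, assign $M$ to one possible pair $(s',o)$, and set all remaining entries to zero.

If (1) holds, Lemma 3 shows that each $B_s$ has a maximal minor that does not vanish identically on $\mathcal N$. If (1) fails at $s$, Lemma 4 shows the same for a minor of order $\rho+1$ of $(B_s,\ell_s)$.

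These minors are homogeneous polynomials in $N$. They therefore do not vanish identically on the affine hyperplane, and their zero sets there have measure zero. They do not involve $\pi$ or $K$. Parts 2 and 3 of Proposition 1 finish the proof. ∎

### 6.4 Proof of Theorem 2

Take $N^\circ$ outside the null set of Section 6.3. Exclude also the null set on which some matrix $(N_{so}^\circ(g,t))_{o,t}$ is singular. Let $P^\circ$ be the observed distribution at $(N^\circ,\pi^\circ,I)$.

*Upper bounds.* Write the relevant estimator as $\psi(\hat P)$, where $\hat P$ is the empirical distribution. Truncate it to $[-1,1]$ and set it to zero where it is undefined. The linear systems that define it have full column rank at $P^\circ$, so $\psi$ is Lipschitz on a ball around $P^\circ$.

Choose $\mathcal U$ and $\varepsilon_0<1/2$ so that every observed distribution $P$ arising from $\mathcal M_{\varepsilon_0}$ lies in the concentric ball of half the radius. Since $E\|\hat P-P\|^2\le1/n$, the Lipschitz bound and Markov's inequality give

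$$E|\psi(\hat P)-\psi(P)|=O(n^{-1/2})$$

uniformly.

If (1) holds, then $\psi(P)=\tau$ by (2) and (3). For the stratified estimator, $\psi(P)=\tau$ when $K=I$, because the weights are then $1/\pi_{so}(r_{so})$. Replacing $K$ by $I$ changes $P$ by $O(\varepsilon)$. Hence $|\psi(P)-\tau|=O(\varepsilon)$.

*The lower bound $n^{-1/2}$.* Keep $K=I$ and move mass $\delta$ from one entry $N^\circ_{s0}(g,1)$ to $N^\circ_{s1}(g,1)$. The ATE changes by $\delta$. All observed cells have positive probability, so the Kullback–Leibler divergence per patient is $O(\delta^2)$. Le Cam's two-point bound, with $\delta$ a small multiple of $n^{-1/2}$, gives the claim.

*The lower bound $\varepsilon$.* Suppose that (1) fails at $s$. At $N^\circ$ there is $X\in\ker B_s$ with $\ell_s(X)=1$. Start from

$$K_q=\Big(1-\frac\varepsilon2\Big)I+\frac{\varepsilon}{2L_q}\mathbf 1\mathbf 1^\top$$

and apply (5) with $\delta=c\varepsilon$.

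The matrices $\Gamma_q$ do not depend on $K$, so the entries of $K_q$ change by $O(c\varepsilon)$, uniformly in $\varepsilon$. For a small constant $c>0$, both parameters lie in $\mathcal M_\varepsilon$. They have the same observed distribution, and their ATEs differ by $c\varepsilon$. Every estimator has expected error at least $c\varepsilon/2$ at one of them. ∎

### 6.5 Proof of Proposition 2

*Part 1.* For each of the two questions $q$, the row space of $K_q$ is a proper subspace of $\mathbb R^{L_q}$. For almost every $\pi_q$, it does not contain the vector $(1/\pi_q(g))_g$. There is then $v_q\in\ker(K_q\Pi_q)$ with entries summing to one. For all other questions, let $v_q$ be any probability vector.

In one arm $t\in\mathcal T_s\cap\{0,1\}$, add $\delta\bigotimes_qv_q$ to $N_{so}(\cdot,t)$ and subtract it from $N_{so'}(\cdot,t)$. For small $\delta$, Assumption 1 still holds. The arrays $Y$ and $F$ are unchanged, while $\tau$ changes by $\pm\delta(o-o')$.

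*Part 2.* Let $M$ be the distribution of $G$, so that $N_{0,t}=M-N_{1,t}$. The observed distribution is determined by $\mathbf KQ$, where $Q$ has the five columns

$$M,\qquad\Pi_1N_{1,t},\qquad\Pi_0(M-N_{1,t})\qquad(t=0,1).$$

These columns are independent when $N_{1,0}$, $N_{1,1}$ and $M$ are the indicators of $\{(1,1),(1,2)\}$, $\{(2,1),(2,2)\}$ and $\{(3,3)\}$. Their maximal minors are homogeneous polynomials, so the columns are independent for almost every $N$.

The functions $1$, $\pi_0(g_0)$ and $\pi_1(g_1)$ are linearly independent. We can therefore choose an array $v$ with

$$\sum_gv(g)=1,\qquad\sum_g\pi_0(g_0)v(g)=\sum_g\pi_1(g_1)v(g)=0.$$

Add $\delta v$ to $N_{1,1}$, keeping $M$ fixed. This changes $\tau$ by $\delta$. The new matrix $Q'$ has the same column sums as $Q$.

Let $Q'^+$ be the Moore–Penrose inverse of $Q'$, and put $\Gamma=I+(Q-Q')Q'^+$. For small $\delta$, we have $\Gamma Q'=Q$, $\mathbf 1^\top\Gamma=\mathbf 1^\top$ and $\Gamma=I+O(\delta)$. Thus $\mathbf K\Gamma$ is positive, invertible and column-stochastic. With the perturbed $N$, it gives the original observed distribution. ∎
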